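# Macro-Action Hierarchies of Polylogarithmic Size for POMDPs with a Fixed Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

Macro-actions are a standard remedy for long horizons in POMDP planning, but they help only if suitable ones exist. This paper shows that they always do when the number of states is fixed. Consider any finite $n$-state POMDP with effective horizon $H=1/(1-\gamma)$, values scaled to $[0,1]$, and a given initial belief. It has an $\varepsilon$-optimal policy given by a hierarchy of $(\log(2H)/\varepsilon)^{O_n(1)}$ randomized macro-actions. No mixing, observability or determinism is assumed, and actions may have unobserved durations. Flat policy graphs, in contrast, can require $\Omega(\sqrt H)$ nodes with four states. As a consequence, for fixed $n$, value approximation with a binary discount factor and unary precision is in NP. The result is an existence theorem: we give no efficient algorithm for finding the hierarchy, and the exponent grows very fast with $n$.

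## 1 Introduction

Two things make a partially observable Markov decision process (POMDP) difficult: many states and a long horizon. The second difficulty remains even without the first. With $n$ states, discretizing the beliefs gives a near-optimal policy graph with $(H/\varepsilon)^{O(n)}$ nodes. For fixed $n$, this is still exponential in the number of digits of the discount factor.

Lim, Hsu and Lee [14] approach long horizons with macro-actions. Each of their macro-actions acts on the history since it was called and returns a short macro-observation, and policy graphs serve as macro-actions at the next level of a hierarchy. Their guarantees are relative to the macro-actions supplied by the designer. This leaves a basic question. Does a small hierarchy with short macro-observations exist for every problem, or only for well-structured ones?

We prove that for fixed $n$ it exists for every problem. The hierarchy has about $\log H$ levels and size polynomial in $\log H$ and $1/\varepsilon$. Each macro-action returns only $O_n(\log\log H+\log(1/\varepsilon))$ bits.

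The main step is a compression theorem. Any set of actions can be replaced by polylogarithmically many randomized actions, each with polylogarithmically many observations, at a loss of $\varepsilon$ over the *whole* horizon. Summing one-step errors cannot prove this, because the same coarse actions are used about $H$ times. The value is also not robust to small relative changes in the model, since an agent can accumulate evidence from a sensor whose bias is $H^{-1/2}$. We instead measure errors against what feasible policies can change, and we show that in a frequently repeated situation they can change very little per repetition.

## 2 Related Works

Grid and covering methods [10, 15] give policies of size polynomial in $H$ for fixed $n$. We know of no earlier bound for all $n$-state POMDPs that is subpolynomial in $H$. Short memories suffice under filter stability or observability [7, 11], and static hidden states admit special algorithms [1]. For long-run average rewards, Chatterjee, Saona and Ziliotto [3] prove that finite memory is $\varepsilon$-optimal, but their result gives no size bound. Hierarchical controllers [8, 20] can be exponentially more succinct than flat ones on structured tasks. Macro-actions with regret guarantees are constructed in [5], with bounds that depend on the horizon.

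Our proof borrows several ideas. Alternating squaring with sparsification comes from Peng and Spielman [16]. The nearly closed classes of Section A.2 are a controlled version of the jets of Blackwell, Cohn and Sonin [18]. The induction on rank resembles Simon's factorization forests [17]. Logarithmic classification of matrices was used by Dwork and Stockmeyer [4], and smoothing a value function to justify coarse controls is due to Krylov [12]. The coin theorem for bounded-width branching programs [2, 19] suggested the polylogarithmic bound, although we do not use it.

## 3 Planning with Macro-actions

### 3.1 Partially Observable Semi-Markov Decision Process

We use the model of [14], which includes POMDPs. There are $n$ states and finitely many actions and observations. From state $y$, action $a$ leads to state $y'$ and observation $o$ after $t\ge1$ time steps with probability $p(y',o,t\mid y,a)$. Put
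$$M_{a,o}(y,y')=\sum_t\gamma^t\,p(y',o,t\mid y,a).$$
Rewards per time step lie in $[0,1-\gamma]$, and $r_a$ is the vector of expected discounted rewards of $a$. Then
$$\sum_oM_{a,o}\mathbf 1\le\gamma\mathbf 1,\qquad r_a+\sum_oM_{a,o}\mathbf 1\le\mathbf 1.\tag{1}$$
We call any nonnegative data satisfying (1) an *action*.

A *plan* is a randomized, possibly infinite, decision tree of actions. It may stop, and it then returns a *label*. The matrix $P_h$ of a history $h$ is the product of its action matrices and the probabilities of its random choices. All expectations are discounted, so missing mass can be read as termination. The *value* of a set of actions is the supremum of the rewards of its plans from the initial belief $b_0$. It lies in $[0,1]$.

### 3.2 Macro-action Construction

We use two constructions.

- A *compressed action* over a set $\mathcal A$ draws a random pair $(a,f)$, executes $a\in\mathcal A$, and reports $f(o)$. The caller learns nothing else.
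- A *pair* over $\mathcal A$ executes one action, then a second one determined by the first observation, and reports both observations.

A *hierarchy* of depth $L$ and width $K$ consists of sets $\mathcal A_0,\dots,\mathcal A_L$. Members of $\mathcal A_0$ are compressed actions over the given actions. Members of $\mathcal A_{i+1}$ are compressed actions over the pairs over $\mathcal A_i$. Each set has at most $K$ members, and each member has at most $K$ observations and $K$ possible draws. With observation set $O$, the hierarchy is described by $O(LK^4+K^2|O|)$ table entries. Executing it requires no belief tracking.

**Theorem 1** *For every $n$ there is a constant $c_n$ with the following property. For every $n$-state model, initial belief $b_0$ and $\varepsilon\in(0,1/2]$, there is a hierarchy of depth $\lceil\log_2(H\ln(4/\varepsilon))\rceil$ and width at most $(\log_2(2H)/\varepsilon)^{c_n}$ in which a single top-level macro-action is $\varepsilon$-optimal from $b_0$.*

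## 4 Compressing Macro-Actions

Theorem 1 rests on the following result.

**Theorem 2** *For every $n$ there is $c_n$ such that, for every finite set of $n$-state actions, every $b_0$ and every $\varepsilon\in(0,1/2]$, some set of at most $(\log_2(2H)/\varepsilon)^{c_n}$ compressed actions, each with at most that many observations, has value within $\varepsilon$ of the original.*

### 4.1 Imitation

We replace the original actions a fraction at a time. The induction needs a stronger notion of approximation than closeness in value.

Fix $Z\ge H$. A set of actions is *$Z$-balanced* if every nonempty product of its nonzero matrices has positive entries within a factor $Z$ of one another. Some actions are *marked* for replacement.

The *outcome* $\operatorname{out}(\sigma)$ of a plan with $K$ labels is an array with one row per initial state. It lists the $K$ matrices $\sum_{h\text{ labeled }j}P_h$ and three additive statistics: the reward, the number of marked actions executed, and the mass lost to discounting. Marked actions executed inside compressed actions are counted. All entries lie in $[0,Z]$. Define the symmetric convex set
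$$\mathcal E(\pi)=\Big\{\operatorname{out}(\sigma^+)-\operatorname{out}(\sigma^-)+\Xi\;:\;\operatorname{out}(\sigma^\pm)\le2\operatorname{out}(\pi)+\tfrac1Z,\ \ |\Xi|\le\tfrac1Z\Big\},$$
where $\sigma^\pm$ are plans and the inequalities are entrywise. A plan $\pi'$ *$\varepsilon$-imitates* $\pi$ if $\operatorname{out}(\pi')-\operatorname{out}(\pi)\in\varepsilon\,\mathcal E(\pi)$. The error must therefore be tiny in every direction in which comparable plans differ very little.

A plan is *simple* if it is a finite mixture of deterministic trees of depth at most $Z$. A *segment* is a run of consecutive actions whose beginning and end are stopping times. Write $\mathrm{sv}_k$ for the $k$-th singular value, with $\mathrm{sv}_{n+1}=0$. A segment has *rank $k$* if each nonempty proper prefix has a matrix with $\mathrm{sv}_k\ge\mathrm{sv}_1/Z$. Every segment has rank $1$, and a segment of rank $n+1$ contains at most one action.

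**Theorem 3** *For every $n$ there are $c,Z_0$ such that the following holds for $Z\ge\max(Z_0,H)$, $Z$-balanced actions, $1\le k\le n+1$, and $2\le J,K,1/\varepsilon\le Z$. Let $\pi$ be a simple plan with $K$ labels and at most $J$ disjoint designated segments of rank $k$ on each path. Let $N$ be the expected number of marked actions in these segments, from an initial vector $b\ge0$ with $b\mathbf 1\le1$.*

*Then there is a menu of at most $(JK\log Z/\varepsilon)^c$ compressed actions over the marked actions, each with at most that many observations, and a plan over the old actions and the menu that $\varepsilon$-imitates $\pi$. From $b$, this plan makes at least $(\log Z)^{-c}N-1/Z$ expected menu calls.*

The proof is in the supplementary material. It is a downward induction on $k$. A segment of rank $k$ splits into windows of rank $k+1$. If there are few windows, each is treated by induction. If there are many, some situation recurs, and the process forgets everything except a slowly moving linear state. We then average similar stretches of the plan, imitate the averages by induction, and show that the errors do not accumulate.

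### 4.2 Construction

*Proof of Theorem 2.* Let $\vartheta=\varepsilon/(12H)$, and let $|M|$ denote the sum of the entries of $M$. Replace each $M=M_{a,o}$ by $(1-\vartheta)M+\vartheta|M|\mathbf 1\mathbf 1^\top/n^2$, and each $r_a$ by $(1-\vartheta)r_a$. This preserves (1) and changes the reward of every plan by at most $3\vartheta H=\varepsilon/4$. The new actions are $Z$-balanced for $Z=\max(Z_0,(12n^2H/\varepsilon)^3)$, and they stay so when compressed actions are added. It suffices to lose $\varepsilon/2$ in the new model. We take $Z_0$ large.

Mark all original actions and start with an optimal plan. Put $\beta=(\log Z)^{-c}$ and $t=\lceil2\beta^{-1}\ln Z\rceil$. Repeat the following $t$ times.

1. Truncate the plan at depth $Z$ and write it as a mixture of deterministic trees.
2. Apply Theorem 3 with $k=1$, the whole plan designated, and accuracy $\varepsilon/(16t)$.
3. Add the menu to the set of actions, unmarked.

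The total loss of reward is at most $\varepsilon/4$. Each round changes the expected number $N$ of marked actions to at most $(1-\beta/2)N+2/Z$. At the end, $N\le H/Z+4/(\beta Z)\le\varepsilon/4$. Stopping just before the first marked action loses at most $N$ and leaves a plan over the union of the menus. ∎

*Proof of Theorem 1.* Let $L$ be the stated depth. Apply Theorem 2 with accuracy $\varepsilon/(2L+2)$, first to the given actions to get $\mathcal A_0$, and then to the pairs over $\mathcal A_i$ to get $\mathcal A_{i+1}$. Forming pairs preserves the value, so $\mathcal A_L$ loses at most $\varepsilon/2$.

A member of $\mathcal A_L$ executes $2^L$ given actions, and everything after it is worth at most $\gamma^{2^L}\le\varepsilon/4$. Hence some member is $\varepsilon$-optimal. Finally, by Carathéodory's theorem, a compressed action with $K$ observations needs only $Kn^2+n+1$ possible draws to reproduce its matrices and rewards. ∎

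## 5 Consequences

Discretization places value approximation in EXPTIME. For a fixed number of states, Theorem 1 provides short certificates.

**Corollary 1** *Fix $n$. Given an $n$-state POMDP, $b_0$, $\gamma$ and a threshold $v$ in binary, and $1/\varepsilon$ in unary, distinguishing value at least $v+\varepsilon$ from value at most $v$ is in promise-NP.*

*Proof.* Guess an $\varepsilon/2$-optimal hierarchy, which has polynomial size. Compute the matrices and rewards of its macro-actions level by level. Rounding errors, measured in total row sum, grow by a constant factor per level. Polynomially many bits therefore suffice for the guessed probabilities and for the computation. ∎

In particular, this problem is not PSPACE-hard unless NP = PSPACE.

The hierarchy cannot be replaced by a flat policy graph, as the classical example of Hellman and Cover [9] shows. Two equally likely static states emit bits of bias $\pm10/\sqrt H$. A guess leads to an absorbing winning or losing state, and only the winning state pays. For large $H$, listening for $H/50$ steps and taking a majority earns more than $0.95$.

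Now take a possibly randomized policy graph with $G$ nodes. Each guessing probability is a ratio of polynomials in the transition probabilities, of degree at most $G$ and with nonnegative coefficients [6, Ch. 6, §3]. It thus differs between the two states by a factor $\exp(O(G/\sqrt H))$. Earning $3/4$ requires $G=\Omega(\sqrt H)$.

## 6 Conclusions

With a fixed number of states, temporal abstraction always reduces the description of a near-optimal policy to polylogarithmic size in the horizon. Some strong dependence on $n$ is to be expected, since general POMDPs are unlikely to have succinct near-optimal policies [7] and are hard to approximate [13]. Our exponent is surely far from optimal. Whether the hierarchy can also be *found* in time polylogarithmic in $H$ remains open.

## Supplementary Material: Proof of Theorem 3

Throughout, $C$ denotes constants depending only on $n$, and $Z_0$ is large. We use two elementary facts. In a $d$-dimensional normed space, an Auerbach basis gives
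$$\sum_i\|u_i\|\le2d\,\max_I\Big\|\sum_{i\in I}u_i\Big\|.\tag{2}$$
Mixing with $\pi$ shows that, for $t\ge1$,
$$\operatorname{out}(\sigma^\pm)\le t\,(\operatorname{out}(\pi)+1/Z)\ \Longrightarrow\ \operatorname{out}(\sigma^+)-\operatorname{out}(\sigma^-)\in t\,\mathcal E(\pi).\tag{3}$$

### A.1 Merging histories

**Lemma 1** *Let $u_h\in\mathbb R^d$ be finitely many vectors with weights $\mu(h)>0$. The indices can be split into a residual set of relative weight at most $1/Z$ and at most $(O(d\log Z)/\varepsilon)^{d+1}$ cells, with the following property. Let $\hat u_h$ be the weighted mean of the cell of $h$. There is a signed kernel $W$, zero on residual rows, such that for nonresidual $h$,*
$$\mu(h)(\hat u_h-u_h)=\varepsilon\sum_{h'}W(h,h')\,u_{h'}.$$
*Both marginals of $|W|$ are at most $\mu$, and $\sum_hW(h,h')=0$ for each $h'$.*

*Proof.* We use $t=\lceil\log_2Z\rceil$ rounds. Let $\bar\mu$ be the normalized weight on the remaining indices. Give their span the norm with unit ball $\{\sum\bar\mu(h')f(h')u_{h'}:|f|\le1\}$. By (2), at least half of the weight has norm at most $4d$. Split this part into cells of diameter $\varepsilon/(2t)$ and remove it.

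For $h$ in a cell, write $\hat u_h-u_h=\sum\bar\mu(h')f_h(h')u_{h'}$ with $|f_h|\le\varepsilon/(2t)$. Subtract from $f_h$ its cell mean, which represents the zero vector. Set $W(h,h')=\mu(h)\bar\mu(h')f_h(h')/\varepsilon$. Each round contributes at most $\mu/t$ to either marginal. ∎

We write $W_\pm$ for the positive and negative parts of $W$.

**Lemma 2** *For each $k$, it suffices to prove Theorem 3 for a single segment starting at the root. That case holds for $k=n+1$.*

*Proof.* Cut $\pi$ at the starts of its segments. Group the histories at each cut by the entries of $u_h=P_h/|P_h|$, up to factors $1+1/J$. Empty histories form their own group. Balance gives at most $(J\log Z)^C$ groups. Apply Lemma 1 in each group, with weights $|P_h|$, accuracy $\varepsilon'=\varepsilon/(CJ)$, and a large power of $Z$ in place of $Z$. Make each residual set one more cell.

Each cell defines a subplan. It samples $h$ from the cell by weight and follows $\pi$ from $h$. It returns the cell reached at the next cut, or the final label of $\pi$. Let $\pi^{(i)}$ follow $\pi$ up to cut $i$ and chain these subplans afterwards. Consecutive plans $\pi^{(i)}$ have outcomes and designated counts within a factor $1+1/J$, so all are within a factor $3$ of those of $\pi$.

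For $h$ at cut $i$, let $\Phi_h$ be the outcome of the continuation of $\pi^{(i+1)}$ from $h$. Up to the residual error,
$$\operatorname{out}(\pi^{(i)})-\operatorname{out}(\pi^{(i+1)})=\sum_h|P_h|(\hat u_h-u_h)\Phi_h=\varepsilon'\sum_{h,h'}W(h,h')\,u_{h'}\Phi_h.$$
Let $\sigma^\pm$ act as $\pi^{(i+1)}$, except that at $h'$ it switches to the continuation from $h$ with probability $W_\pm(h,h')/|P_{h'}|$. Since the column sums of $W$ vanish, the last sum equals $\operatorname{out}(\sigma^+)-\operatorname{out}(\sigma^-)$. Both outcomes are at most $9\operatorname{out}(\pi)$. By (3), $\pi^{(1)}$ is an $\varepsilon/2$-imitation of $\pi$.

Each subplan has one segment, at its root. Replace the subplans by $\varepsilon'$-imitations, one cut at a time, again using a large power of $Z$ to absorb additive errors. Each replacement changes outcomes by a factor $1\pm2\varepsilon'$. By linearity and (3), it adds an error in $C\varepsilon'\mathcal E(\pi)$. For each subplan, use as initial vector the one with which $\pi^{(1)}$ reaches it from $b$. The numbers of menu calls then add up, with a constant-factor loss.

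For $k=n+1$, cut just after the root action on those paths where it is designated and marked. On these paths, sampling the root action, executing it and reporting the cell is one compressed action. It is called $N$ times in expectation. ∎

### A.2 Finding a recurrent situation

Assume Theorem 3 for $k+1$. Let $\pi$ have one segment of rank $k$, at the root. We may assume $b\mathbf 1=1$ and $N\ge1/Z$. Write $p(h)=bP_h\mathbf 1$.

We use small constants $\eta\le\delta$ and an integer $s=(K\log Z/\varepsilon)^{O(1)}$ fixed in Section A.6. Put $Z'=Z^{C'}$ for a large constant $C'$, and $D=\lceil\log_2Z'\rceil$. We will have $D/s\le\eta$. An error is *negligible* if it is at most $Z^C/Z'$ with $C$ independent of $C'$. The induction hypothesis is always applied with $Z'$.

**Windows.** Cut the segment greedily into *windows*. A window ends when its matrix has $\mathrm{sv}_{k+1}<\mathrm{sv}_1/Z'$, or when the segment ends. Windows have rank $k+1$ with respect to $Z'$.

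**Phases.** Fix an initial state $y_0$ and two nonempty window starts on a path. Let $B$ be the stochastic matrix whose row $y$ is the law of the earlier state, given $y_0$, the history, and the later state $y$. Put
$$\operatorname{vol}(B)=\max_{|I|=k}\ \sum_{|I'|=k}|\det B_{I,I'}|.$$
This is submultiplicative by the Cauchy–Binet formula. It is at least $Z^{-C}$, by balance and the rank of the segment.

The inner sum is at most the probability that independent samples from the rows in $I$ are distinct. Hence, if $\operatorname{vol}(B)>1-(4n)^{-2}$, some $k$ rows have pairwise entrywise minima below $1/(4n)$. Assign each column to the row among these where it is largest. This gives a partition $A_1,\dots,A_k$ of the states such that each $A_i$ has mass at least $3/4$ in some row.

Start a *phase* at the second window. Start a new phase at the first window start where the volume since the current phase began is at most $1-(4n)^{-2}$. There are at most $C\log Z$ phases for each $y_0$. Call a window *exceptional* if it is the first window or starts a phase for some $y_0$. If the exceptional windows carry half of $N$, the induction hypothesis with $J=C\log Z$ finishes the proof. Assume they do not.

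**Types.** From now on, regard an $n\times n$ matrix as a row vector with $n^2$ coordinates, on which action matrices act from the right. Put $d=nk$. At the start $h$ of a nonexceptional window we have $d$ functions $\phi^h_i$ on these coordinates, one for each $y_0$ and each part of its partition. At $(y_0,y)$, the function equals the mass of that part in row $y$ of $B$, taken from the start of the phase. It vanishes for other initial states. These functions sum to $1$, and each takes some value of at least $3/4$.

The *type* of $h$ records:

- the phase numbers and the partitions;
- the functions $\phi_i^h$, to within $\delta$;
- the entries of $P_h/p(h)$, to within a factor $1+\delta$;
- the conditional expected number of marked actions in the window, to within a factor $2$.

Ignore windows where the last number is below $Z^{-3}$. There are then $(\log Z)^C$ types. Fix the type carrying the largest part of $N$, and call its occurrences *visits*. Each visit has between $n_1$ and $2n_1$ expected marked actions in its window, for some $n_1$.

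Let $\bar\phi_i$ be the functions of one fixed visit, and let $\bar x$ be a positive multiple of its matrix. Choose $\theta_i\in(0.6,0.7)$ at distance at least $1/C$ from all values of $\bar\phi_i$. The sets $S_i=\{\bar\phi_i>\theta_i\}$ are disjoint and nonempty. Put
$$w_i=\bar x\mathbf 1_{S_i},\qquad|v|_\infty=\max_y\frac{|v(y)|}{\bar x(y)},\qquad|v|_*=\sum_i\frac1{w_i}\sum_{y\in S_i}|v(y)|.$$

**Leaks.** A *piece* is a plan whose leaves are either *exits*, carrying one of the $K$ final labels, or *returns*, carrying one of finitely many other labels. If $M_j$ are its return matrices and $\bar M=\sum_jM_j$, define
$$\operatorname{leak}(M)=\sum_i\frac1{w_i}\sum_y\bar x(y)\,\big|(\mathbf 1_{S_i}-\bar M\mathbf 1_{S_i})(y)\big|.$$
This is a nonnegative linear function of the outcome, since the outcome includes the lost mass. Directly from the definition,
$$\sum_j|vM_j|_*\le|v|_*+\operatorname{leak}(M)|v|_\infty,\qquad\sum_i\frac{|v(\bar M-I)\mathbf 1_{S_i}|}{w_i}\le\operatorname{leak}(M)|v|_\infty.\tag{4}$$
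Appending a piece $M'$ at return $j$ adds at most $|\bar xM_j|_\infty\operatorname{leak}(M')$ to the leak.

The *step* from a visit $h$ is the piece that follows $\pi$ until the next visit, where it returns, or until $\pi$ ends. The action matrices between two visits map the entrywise product $P_h\circ\phi_i^h$ to $P_{h'}\circ\phi_i^{h'}$. So, with $f_h=(P_h\circ(\phi_i^h-\theta_i))\mathbf 1_{S_i}\ge0$ and $M$ the step from $h$,
$$f_h-\sum_{\text{next visits }h'}f_{h'}=\sum_yP_h(y)\,(\phi^h_i(y)-\theta_i)\,(\mathbf 1_{S_i}-\bar M\mathbf 1_{S_i})(y).$$
The last two factors have the same sign, and $|\phi_i^h-\theta_i|\ge1/C$. Let $q_t$ be the probability of at least $t$ visits. Telescoping shows that $\sum p(h)\operatorname{leak}(\text{step from }h)\le Cq_t$, where the sum is over all visits numbered $t$ or later.

**The block.** Choose $t$ to maximize $tq_t$. Then $tq_t\ge\sum_{t'}q_{t'}/(1+\ln Z)$, so $tq_tn_1\ge N(\log Z)^{-C}$. If $t\le s^3$, apply the induction hypothesis to the windows of the first $t$ visits, and we are done.

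Otherwise, note that $q_{\lceil t/2\rceil}\le2q_t$, and divide $[t/2,t]$ into $C/\eta$ blocks. By averaging, some block has the following properties. Renumber its visits $0,\dots,m$, let $q$ be the probability of reaching it, and put $\mu(h)=p(h)/q$. Then $s^2\le m\le Z$ and
$$\mu(\text{visit $m$ is reached})\ge1-\eta,\qquad\sum_{\text{visits}<m}\mu(h)\operatorname{leak}(\text{step from }h)\le\eta,\qquad qmn_1\ge\frac{\eta N}{(\log Z)^{C}}.\tag{5}$$
From now on, visits belong to this block. Put $x_h=P_h/\mu(h)$, and scale $\bar x$ so that $b\bar x\mathbf 1=q$. Each $x_h$ is within a factor $1+\delta$ of $\bar x$.

### A.3 Regeneration

Until $\eta$ is fixed in Section A.4, the constants $C$ do not depend on it.

**Costs.** The *cost* of an outcome is the average, over its entries, of the ratio to the corresponding entry of $\operatorname{out}(\pi)+1/Z$. The exits and statistics of a piece $M$ started from $x$ contribute $x\cdot\mathbf c(M)$ to the cost, for a vector $\mathbf c(M)\ge0$. Put $\operatorname{cost}(M)=\bar x\cdot\mathbf c(M)$. Since $\pi$ has cost at most $1$, disjoint pieces $M^h$ of $\pi$ starting at visits $h$ satisfy
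$$\sum_h\mu(h)\operatorname{cost}(M^h)\le2.\tag{6}$$

**The slow subspace.** Let $V_h$ be the span of the vectors $x_h\circ\phi_i^h$, and $\bar V$ the span of the vectors $\bar x\circ\bar\phi_i$. The matrix with entries $(\bar x\circ\bar\phi_i)\mathbf 1_{S_j}/w_j$ is column stochastic with diagonal at least $0.6$. Its inverse is therefore bounded. So on every $d$-dimensional subspace that is $O(\delta)$-close to $\bar V$ in $|\cdot|_\infty$,
$$|v|_\infty\le C_0\sum_i|v\mathbf 1_{S_i}|/w_i\le C_0|v|_*.\tag{7}$$

For a visit $h$ followed by a later visit $h'$, let $X_{h,h'}$ be the product of the action matrices between them, multiplied by $\mu(h)/\mu(h')$. It has $|\cdot|_\infty$-norm at most $2$ and maps the basis of $V_h$ to that of $V_{h'}$. It contains a complete window, so its singular values after the $d$-th are negligible. It therefore maps every unit vector to within a negligible distance of $V_{h'}$.

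The *average step* samples a visit numbered below $m$ in proportion to $\mu$ and runs its step. Let $R_0$ be its total return matrix. It maps unit vectors to within $O(\delta)$ of $\bar V$, and it acts on $\bar V$ as the identity up to $O(\delta)$. Thus $R_0^2=R_0+O(\delta)$ and $\operatorname{tr}R_0=d+O(\delta)$. The spectral projector $e$ for the eigenvalues near $1$ then has rank $d$ and equals $R_0+O(\delta)$. Moreover, $R_0(I-e)$ has norm at most $1/2$.

Let $V$ be the range of $e$. It satisfies (7). For an operator $A$ on $V$, write $|A|_*$ for its operator norm; $e$ is the identity operator. By (4), (5) and (7), $|eR_0-e|_*\le C/m$.

**The default plan.** Before the average step, toss a coin of probability $C_1/m$. On success, run to the end a fixed continuation of $\pi$ of cost at most $2$, which exists by (6). The return matrix becomes $R=(1-C_1/m)R_0$. For a large constant $C_1$, the powers of $R$ are bounded and their norms sum to at most $Cm$.

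The *default* repeats this piece until it exits. Each repetition has leak and cost at most $C/m$, so the default has cost at most $C$. *Regeneration* repeats the piece $D$ times and reports only whether it returned. It has leak and cost at most $CD/m$. Its matrix $R^D$ differs negligibly from $E=eR^D$.

**Moves.** A *move* is a piece with regeneration appended at every return. Its *formal return matrices* are $F_j=M_jE$, and $\bar F=\sum_jF_j$. A move may *claim* a vector $\mathbf g\ge0$ bounded by its vector of expected menu calls. From $x$ the claim is worth $bx\mathbf g/N$, and this amount is included in the move's cost. A move is *safe* if
$$\sum_j|vF_j|_*+\eta\,|v\cdot\mathbf c|\le(1-Z^{-2})|v|_*\qquad\text{whenever }|v|_\infty\le C_0|v|_*.$$
Mixtures of safe moves are safe. By (4), any move becomes safe when it is preceded by a *guard*. This is a coin with odds at least
$$C_2\,(\operatorname{leak}+\eta\operatorname{cost}+1/m)\tag{8}$$
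that diverts to a plan with only exits and with cost at most $1/(2\eta C_0)$. Unless stated otherwise, guards divert to the default.

A *program* is a finite randomized tree of safe moves, followed by the default at its leaves. Start it from $v\in V$ and propagate states by the formal matrices. By safety, its total cost is at most $C|v|_*/\eta$, and the norms of the states at all its nodes sum to at most $Z^2|v|_*$. Since real outcomes are bounded by $Z$, replacing formal matrices by real ones, one level at a time, changes the result negligibly. We therefore compute with formal matrices and omit negligible terms.

### A.4 Norms defined by feasible behavior

A *program matrix* is the sum of the formal matrices of a set of leaves of a program without claims. The empty program gives $e$. Define a norm $\|A\|$ on operators on $V$. Its unit ball is the closed absolutely convex hull of the program matrices and of all $A$ with $|A|_*\le Z^{-C_3}$. Here $C_3$ is a large constant independent of $C'$, so negligible errors remain negligible in this norm.

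Programs can be concatenated, so the norm is submultiplicative. Also $|A|_*\le\|A\|$. By the Cayley–Hamilton theorem,
$$\|A\|\le C\ \text{ and }\ |\det A|\ge1/C\ \Longrightarrow\ \|A^{-1}\|=O(1).\tag{9}$$

**Lemma 3** *If $\|A\|\le1$, then $\|A-e\|\le C|A-e|_*$. Consequently, for a safe move without claims and any set $I$ of its return labels,*
$$\|\bar F-e\|\le C\operatorname{leak},\qquad\sum_{j\in I}\|F_j\|\le C\Big(\operatorname{leak}+\sum_{j\in I}|F_j|_*\Big).$$

*Proof.* We may assume $0<p=2|A-e|_*\le1/2$. The operator $G=\sum_{t\ge0}p(1-p)^tA^t$ has norm at most $1$. Its inverse $e+\frac{1-p}p(e-A)$ has all eigenvalues within $1/2$ of $1$. Now (9) gives the first claim. By (4) and (7), $|\bar F-e|_*\le C\operatorname{leak}$. Apply the first claim to $\bar F-\sum_{j\in I'}F_j$ for all $I'\subseteq I$, and use (2). ∎

The *idle move* is a guarded regeneration. Applying the lemma to it gives $\|E-e\|\le CD/m$.

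**Boundaries.** Call the visits numbered $t_0,t_0+s,t_0+2s,\dots$ *boundaries*, and those numbered $t_0$ *entries*. By (5) and (6), we can choose $t_0\in[1,s]$ so that the steps leading into boundaries have total $\mu$-weighted leak and cost at most $C/s$. The visits starting these steps have total weight $m_1$, which is of order $m/s$.

Give $V$ the norm $\|v\|$ whose unit ball is the closed absolutely convex hull of the vectors $\sum_{h\in I}\mu(h)x_hEA$, where $I$ is a set of entries and $\|A\|\le1$.

Let $U_h$ be the projector onto $V_h$ with the same kernel as $e$. For a boundary $h$ with preceding visit $h^-$ and entry $h_0$, define
$$Y_h=eX_{h^-,h}\,e,\qquad g_h=U_{h_0}X_{h_0,h}\,e,\qquad z_h=x_{h_0}e,$$
with $g_{h_0}=e$. Then $x_h=z_hg_hU_h$, and $eX_{h^-,h}=Y_hU_h$ up to a negligible error. Both $Y_h$ and $g_h$ are within $O(\delta)$ of $e$ in $|\cdot|_*$.

**Probes.** A *probe* samples $h^-$ in proportion to $\mu$ and runs its step. If it reaches a boundary $h$, it continues with a safe move $M^h$. With a guard of probability $p=CD/m$, the probe is a safe move. On $V$, its return matrices are
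$$\frac{1-p}{m_1}\,\mu(h)\,Y_hU_hF^h_j.\tag{10}$$

**Good boundaries.** A boundary is *good* if it and all earlier boundaries on its path satisfy
$$\|Y_h\|\le C,\qquad\|z_h\|\le C/\eta,\qquad\|g_h\|\le C/\eta,\qquad\operatorname{cost}(\pi\text{ from }h)\le1/(2\eta C_0).$$
For suitable constants, a path meets a boundary that is not good with $\mu$-probability at most $C\eta$. We check the four conditions in turn.

- Apply Lemma 3 to the probe that always continues with the idle move. It gives $\sum_{h\in I}\mu(h)\|Y_h\|\le C(D/s+\mu(I))$ for every $I$. Boundaries where $\|Y_h\|$ exceeds a large constant thus have total weight at most $D/s\le\eta$.
- By (2), $\sum_{\text{entries}}\mu(h)\|z_h\|\le C$.
- Sample a visit preceding an entry, follow $\pi$, and return at the first boundary where $\|g_h\|$ is too large. This gives a move with bounded leak and cost, so a guard of bounded odds makes it safe. By (2), $\sum\mu(h)\|Y_{h_0}g_hE\|\le C$ over these boundaries. Where $\|Y_{h_0}\|\le C$, use (9).
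- The last condition follows from (6), applied at its first violations.

**Stretches.** For a good boundary $h$ other than the last, its *stretch* follows $\pi$ to the next boundary $h'$. It returns the label $h'$ if $h'$ is good, and otherwise follows $\pi$ to the end. Let $\mathbf f_h$ be the vector of expected numbers of marked actions in the windows of the visits from $h$ up to, but not including, the next boundary.

Let $M_h$ be the stretch with regeneration and a guard that diverts to *$\pi$'s own continuation from $h$*. Its odds are a large constant times the sum of (8), $D/m$ and $\eta\,b\bar x\mathbf f_h/N$. At the last boundary, $M_h$ diverts with certainty.

Let $\nu(h)\le\mu(h)$ be the weight of reaching the good boundary $h$ with no guard having diverted. By (5) and (6), the guards before the last boundary divert with total probability at most $C\eta$. Now fix $\eta$ so that the last boundary has $\nu$-weight at least $1/2$. From here on, constants may depend on $\eta$. We have
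$$\sum_h\nu(h)\operatorname{leak}(M_h)\le C.\tag{11}$$

### A.5 The value of programs

The menu is constructed in Section A.6 and does not depend on the following choices. Fix a linear functional $\lambda$ with $|\lambda|\le1$ on $\mathcal E(\pi)$, and a number $\omega\in[0,1]$.

The *advantage* $\alpha(M)$ of a move is a vector. The number $x\cdot\alpha(M)$ is the $\lambda$-value of running $M$ and then the default from $x$, minus that of the default alone, plus $\omega$ times the claim. Regeneration has zero advantage. The advantage $\alpha(\tau)$ of a program is the sum of the advantages at its nodes, propagated by the formal matrices. Put
$$\psi(v)=\sup_\tau\ v\cdot\alpha(\tau),\qquad v\in V.$$
This function is sublinear.

Let $\mathcal P$ be the convex family of plans that follow $\pi$ up to an entry, and then either continue with $\pi$ or regenerate and run a program. They all have cost and claim at most $C$. By (3), their $\lambda$-values differ by at most $CK$. Comparing two members that differ by appending $\tau$ at a set of leaves gives
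$$|v\cdot\alpha(\tau)|\le CK\|v\|.\tag{12}$$
For the generators with $|A|_*\le Z^{-C_3}$, this bound holds because $C_3$ is large. In particular, $\psi$ is $CK$-Lipschitz.

For a safe move without claims, we also have
$$|v\cdot\alpha(M)|\le CK\operatorname{leak}(M)\,\|v\|.\tag{13}$$
To see this, take $p$ and $G$ from the proof of Lemma 3 with $A=\bar F$; if $p>1/2$, use (12) directly. Repeating $M$ with stopping probability $p$ has advantage $\frac{1-p}pG\alpha(M)$. Apply (12) at $vG^{-1}$.

An *instrument* $L$ is a finite family of operators $L_j$ on $V$, together with a vector $\alpha$. Its backup is
$$T_L\psi(v)=v\cdot\alpha+\sum_j\psi(vL_j).$$
Instruments are added label by label. Merging labels can only decrease the backup. Safe moves satisfy $T_M\psi\le\psi$.

Write $U_hM$ for the instrument $(U_hF_j,\,U_h\alpha(M))$. It describes the move started at $h$ rather than after a regeneration. The next lemma says that such instruments behave, on average, like safe moves. Integrals are over a ball in $(V,\|\cdot\|)$ of any constant radius, with Lebesgue measure normalized on the unit ball.

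**Lemma 4** *With sums over good boundaries and suprema over safe moves,*
$$\sum_h\mu(h)\int\sup_M\,(T_{U_hM}\psi-\psi)_+\le CKD/s.\tag{14}$$
*Further, let $M^h$ be safe moves without claims, and let $0\le\nu'\le\mu$ satisfy $\sum\nu'(h)\operatorname{leak}(M^h)\le C$. Then, for every $v$ and every label $j$,*
$$\sum_h\nu'(h)\|U_h\bar F^h-e\|\le C,\qquad\sum_h\nu'(h)\,|vU_h\cdot\alpha(M^h)|\le CK\|v\|,\tag{15}$$
$$\sum_h\nu'(h)\|U_hF_j^h\|\le C\Big(1+\sum_h\nu'(h)|U_hF^h_j|_*\Big).\tag{16}$$

*Proof.* By Lemma 3, (13) and subadditivity, the idle probe has backup at least $\psi(v)-CKD\|v\|/m$. Every probe has backup at most $\psi(v)$. The idle move, started at any $h$, also has backup at most $\psi$. At each $h$, choose a nearly best move for the vector $vY_h$, and subtract the idle probe using (10). This gives
$$\sum_h\mu(h)\sup_M(T_{U_hM}\psi-\psi)_+(vY_h)\le CKD\|v\|/s.$$
Integrate, and substitute $vY_h$ for $v$ in each term. By (9), this changes radii and volumes by constant factors, which proves (14).

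Next, for a set $I$ of good boundaries, take the probe that at $h\in I$ runs $M^h$ with probability $\nu'(h)/\mu(h)$, and is idle otherwise. Its leak is at most $C/m_1$. Apply Lemma 3 and (13) to it and to the idle probe, and subtract. Then use (2) and remove the factors $Y_h$ by (9). This proves (15). The last bound of Lemma 3, applied to the same probe with all good boundaries in $I$, gives (16). ∎

Where $\psi$ is differentiable, put $\Delta(A)(v)=\psi(vA)-\nabla\psi(v)\cdot vA$ and $\Delta(L)=\sum_j\Delta(L_j)$. The function $\Delta$ is nonnegative and sublinear in $A$, and $\Delta(e)=0$. For any number $t$,
$$T_L\psi-t\psi=\Delta(L)+\nabla\psi(v)\cdot v\Big(\sum_jL_j-te\Big)+v\cdot\alpha.\tag{17}$$
Take $t=\sum\nu'(h)$. By (14) and (15), every instrument $L=\sum\nu'(h)U_hM^h$ as in Lemma 4 satisfies
$$\int\Delta(L)\le CK.\tag{18}$$

The following lemma turns these one-sided bounds into stability.

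**Lemma 5** *Let $L_j=p_j(e+A_j)$ with $p_j>0$, $\|A_j\|\le C$ and $|A_j|_*\le1/10$. Let $L'=L+\varepsilon(\sigma^+-\sigma^-)$ and $\Lambda\ge1$. Suppose that $\Delta(L)$ and $\Delta(\sigma^\pm)$ have integrals at most $\Lambda$ over a ball larger by a sufficient constant factor. Suppose also that $\|\sigma_j^+\|\le\Lambda p_j$, except on a set of labels where $\sum\|\sigma_j^+\|\le\Lambda$. Then*
$$\int(\Delta(L)-\Delta(L'))_+\le CK\Lambda^2\varepsilon.$$

*Proof.* We first show that, if $\|A\|\le C$, $|A|_*\le1/10$ and $t\in\{-1,2\}$, then
$$\int\Delta(e+tA)\le C\int_{\text{larger ball}}\Delta(e+A).\tag{19}$$
Here $\Delta(e+tA)=\psi(v+tvA)-\psi(v)-t\nabla\psi(v)\cdot vA$. This expression makes sense for any convex function, so by mollification we may assume that $\psi$ is smooth.

Let $Q(B)=\int\psi''(v)[vB,vB]\,dv$ over an intermediate ball, and let $A_u=(e+uA)^{-1}A$. Apply Taylor's formula and substitute $v(e+uA)$ for $v$. The left side of (19) is then at most $C\sup_{u\in[-1,2]}Q(A_u)$. The integral on the right is at least $C^{-1}\int_0^1(1-u)Q(A_u)\,du$. Now $\det(e+uA)^2Q(A_u)$ is a nonnegative polynomial in $u$ of degree at most $2d$, and the determinant is bounded above and below. Equivalence of norms on such polynomials proves (19).

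Put $t=1/(20\Lambda)$ and $L''=L-t(\sigma^+-\sigma^-)$. Since $L$ is a convex combination of $L'$ and $L''$, we have $\Delta(L)-\Delta(L')\le(\varepsilon/t)\Delta(L'')$. Write
$$L''_j=\frac{p_j}2(e+2A_j)+\frac{p_j}2\Big(e-\frac{2t\sigma_j^+}{p_j}\Big)+t\sigma_j^-.$$
Bound the first term by (19). For the second, use (19) and $\Delta(e+A)\le\Delta(A)$, except on the exceptional labels, where we use the Lipschitz bound. The third term is bounded by hypothesis. Hence $\int\Delta(L'')\le CK\Lambda$. ∎

### A.6 Replacing the stretches

Let $\beta'=(\log Z')^{-c}$ be the fraction in the induction hypothesis. Step 5 below yields a fraction $\beta_1=\beta'(\log Z)^{-C}$. Put $\varepsilon_*=\min(\varepsilon,\beta_1)/100$. We choose accuracies $\varepsilon_0,\varepsilon_1,\varepsilon_2,\varepsilon_3$ and then $s$, in this order. Each accuracy is an inverse polynomial in $K\log Z/\varepsilon$, and none depends on $s$.

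**Step 1: smoothing.** Let $\xi\in V$ have density proportional to $(1-\|\xi\|/\varepsilon_0)_+$. Let $\mathbb E_h$ denote expectation over $v=(z_h+\xi)g_h$. Define
$$\Sigma=\sum_h\nu(h)\,\mathbb E_h[T_{U_hM_h}\psi-\psi],\qquad\mathrm{Adv}=\sum_h\nu(h)\,x_h\cdot\alpha(M_h).$$
The guards of the moves $M_h$ resume $\pi$. Hence $\mathrm{Adv}$ telescopes to the $\lambda$-advantage of $\pi$ over the default from the good entries.

The return matrix of $\nu(h)U_hM_h$ with label $h'$ is $\nu(h')\,g_h^{-1}g_{h'}E$. So the $\psi$ terms in $\Sigma$ also telescope, apart from the factors $E$. Using $\mathbb E\xi=0$, $\|E-e\|\le CD/m$ and (12), we get
$$\sum_{\text{good entries}}\mu(h)\,\psi(x_hE)-\mathrm{Adv}\ \ge\ -\Sigma-CK(\varepsilon_0+D/s).\tag{20}$$
Choose $\varepsilon_0$ so that $CK\varepsilon_0\le\varepsilon_*$. It remains to bound $\Sigma$ from above.

**Step 2: a grid.** The density of $\mathbb E_h$ is supported in a ball of constant radius. It is at most $C\varepsilon_0^{-d}$, and it is $C\varepsilon_0^{-d-1}$-Lipschitz in $(z_h,g_h)$. By (11), (14), (15) and subadditivity,
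$$\sum_h\nu(h)\int|T_{U_hM_h}\psi-\psi|\le CK.$$
Split the good boundaries into $(C/\varepsilon_1)^{d+d^2}$ groups $\Gamma$ in which $(z_h,g_h)$ varies by at most $\varepsilon_1$. Replace $\mathbb E_h$ by the expectation $\mathbb E_\Gamma$ of one member of its group. For small $\varepsilon_1$, this changes $\Sigma$ by at most $\varepsilon_*$. Each group now has a single instrument $L^0=\sum_{h\in\Gamma}\nu(h)U_hM_h$.

**Step 3: few labels.** In each group, apply Lemma 1 to the operators $g_h^{-1}g_{h'}E$, with weights $\nu(h')$, accuracy $\varepsilon_2$ and parameter $Z'$. Merge the return labels in each cell, and also those in the residual set. This gives an instrument $L^1$ with $K'=(\log Z'/\varepsilon_2)^{O(1)}$ labels. From now on the moves $M_h$ return these merged labels.

For the backup, merging is the same as replacing each operator by its cell mean. By Lemma 1, this is a perturbation $\varepsilon_2(\sigma^+-\sigma^-)$, where $\sigma^\pm$ apply $W_\pm$ to the same operators. The marginal bounds give $\Delta(\sigma^\pm)\le\Delta(L^0)$ and $\|\sigma^+_{h'}\|\le C\nu(h')$. The other terms of (17) are unchanged, and the residual error is negligible. By (18) and Lemma 5, for small $\varepsilon_2$,
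$$\sum_\Gamma\mathbb E_\Gamma[T_{L^0}\psi-T_{L^1}\psi]\le\varepsilon_*.$$
The instrument $L^1$ still has the form required by Lemma 5, with $p_j$ the total weight of label $j$.

**Step 4: few stretches.** In each group, apply Lemma 1 to the projectors $U_h$, with weights $\nu(h)$, accuracy $\varepsilon_3$ and parameter $Z'$. For a cell $\kappa$, the $\nu$-average of the moves $M_h$ consists of a guard, a mixture $\pi_\kappa$ of stretches, and a regeneration.

The mixture $\pi_\kappa$ is a simple plan with $K+K'$ labels. Designate the windows counted in the vectors $\mathbf f_h$; there are at most $s$ on each path. Apply the induction hypothesis with accuracy $\varepsilon_3$ and initial vector $b\bar x$. It gives an imitation $\pi'_\kappa$ whose error is $\varepsilon_3$ times the difference of two plans $\pi^\pm_\kappa$. **The menu is the union of the menus of these imitations.** It has the required size.

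Put $\pi'_\kappa$ and $\pi^\pm_\kappa$ between the same guard and regeneration, to get moves $M'_\kappa$ and $M^\pm_\kappa$. The outcomes of these three plans are at most twice that of $\pi_\kappa$, up to negligible terms. The same holds for their leaks and costs, so all three moves are safe.

Let $L^2=\sum_{h\in\Gamma}\nu(h)U_hM'_{\kappa(h)}$, without claims. Residual boundaries keep their own moves. By Lemma 1, $L^2=L^1+\varepsilon_3(\sigma^+-\sigma^-)$, where
$$\sigma^\pm=\sum_{h,h'}W_\pm(h,h')\,U_{h'}M_h+\sum_{h\text{ nonresidual}}\nu(h)\,U_hM^\pm_{\kappa(h)}.$$
By (11) and the marginal bounds, each of these sums is of the kind covered by Lemma 4. This has three consequences.

- By (18), $\int\Delta(\sigma^\pm)\le CK$.
- The instruments $\sigma^+$ and $\sigma^-$ have equal total weights. By (15), the terms of (17) other than $\Delta$ change by at most $CK\varepsilon_3\|v\|$.
- The row marginal of $W$ and the domination of $\pi_\kappa^\pm$ bound the sum on the right of (16) by $Cp_j$. So $\|\sigma_j^+\|\le C(1+p_j)$.

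Apply Lemma 5 with $\Lambda=C(K+K')$, treating the labels with $p_j<1$ as exceptional. For small $\varepsilon_3$,
$$\sum_\Gamma\mathbb E_\Gamma[T_{L^1}\psi-T_{L^2}\psi]\le\varepsilon_*.$$

**Step 5: the menu calls.** Let $M'_\kappa$ claim its menu calls. Scale the claim down, if necessary, so that from $\bar x$ it does not exceed the designated count of the original averaged move. The guards were chosen large enough for the move to remain safe.

Since the last boundary has $\nu$-weight at least $1/2$, the designated windows contain at least $qmn_1/C$ expected marked actions in total. Also $\mathbb E_\Gamma[vU_h]$ is within $O(\delta)$ of $\bar x$ in $|\cdot|_\infty$, so it is at least $\bar x/2$ entrywise. By the induction hypothesis and (5), the $\nu$-weighted claims from these vectors total at least $\beta_1$.

Apply (14) to the moves $M'_\kappa$ *with* their claims, and to the residual moves. This gives
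$$\sum_\Gamma\mathbb E_\Gamma[T_{L^2}\psi-\nu(\Gamma)\psi]\le CK\varepsilon_0^{-d}D/s-\omega\beta_1.$$
Choose $s$ so that all terms containing $D/s$ are at most $\varepsilon_*$. Steps 2–5 then give $\Sigma\le4\varepsilon_*-\omega\beta_1$.

**Conclusion.** At each good entry, regenerate and run a program that nearly attains $\psi(x_hE)$. Elsewhere, follow $\pi$. By (20), and allowing for the negligible errors, this plan $\sigma\in\mathcal P$ satisfies
$$\lambda\big(\operatorname{out}(\sigma)-\operatorname{out}(\pi)\big)+\omega\big(\operatorname{claim}(\sigma)-\beta_1\big)\ge-10\varepsilon_*.$$
The family $\mathcal P$ is convex and does not depend on $(\lambda,\omega)$. The pairs $(\lambda,\omega)$ form a compact convex set, and the expression is affine in each argument. By the minimax theorem, a single $\pi'\in\mathcal P$ satisfies the inequality with $-20\varepsilon_*$ for all $(\lambda,\omega)$.

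Taking $\omega=0$ shows that $\pi'$ $\varepsilon$-imitates $\pi$. Taking $\lambda=0$ and $\omega=1$ shows that it makes at least $\beta_1N/2$ expected menu calls. This completes the induction. ∎
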